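\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\bm{x}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\allowdisplaybreaks

\begin{document}
\title{Sharp regret bounds for conjugate-gradient-based Adam with unbounded update parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kobayashi and Iiduka bounded the regret of conjugate-gradient-based Adam under the assumption that the conjugate gradient update parameters $\gamma_t$ are bounded and are damped by $t^{-a}$ with $a>1$.
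This paper proves a regret bound that needs neither condition.
For every sequence of constraints $|\gamma_t|\le\Gamma_t$, however large or irregular, and every nonincreasing momentum schedule, a matching lower bound determines the worst-case regret up to constants independent of the constraints.
The bound also applies to the unmodified classical parameters when the gradient noise has a bounded density.
Four of them have $O(\sqrt T)$ expected regret for $a>1/2$, whereas the Hager--Zhang parameter has expected regret $\Theta(T^{5/4-a/2})$ for $1/2<a\le3/2$ on every problem in a broad stochastic convex class.
\end{abstract}

\section{Introduction}
Adaptive methods such as AdaGrad \cite{duchi} and Adam \cite{adam} are standard tools for training machine learning models, and their performance on convex losses is usually measured by regret.
Adam can have linear regret, which led to AMSGrad \cite{reddi}; see \cite{tran} for a correction to its original analysis.
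Alacaoglu et al.\ \cite{alacaoglu} showed that AMSGrad has $O(\sqrt T)$ regret even with constant momentum.

Nonlinear conjugate gradient (CG) methods \cite{survey} combine the current gradient with the previous direction through an update parameter $\gamma_t$.
Kobayashi and Iiduka \cite{coba} inserted such a direction, damped by $M/t^a$, into AMSGrad.
They called the method conjugate-gradient-based Adam (CoBA) and bounded its regret for bounded $(\gamma_t)$ and $a>1$.
Related methods were studied in \cite{iiduka,sato}.
In particular, Sato et al.\ \cite{sato} obtained $O(\sqrt T)$ regret when the coefficient of the previous direction lies in $[0,1/2]$ and decays geometrically.
Tian et al.\ \cite{tian} allowed $a\ge1/2$ in an unconstrained variant, with a stationarity bound that contains $\sum_t\alpha_t|\gamma_t|/t^a$.

These bounds are informative when the CG correction stays small.
However, the classical formulae for $\gamma_t$ are quotients, and CoBA has no line search to control their denominators.
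For example, if the gradients are independent and uniform on a ball centered at the origin, then the Fletcher--Reeves parameters are almost surely unbounded.
General results on inexact gradients do not cover this situation.
On a bounded set, the basic estimate charges the sum of the error norms, and the robust methods of \cite{erven,zhang} filter or clip their input.
Liu \cite{liu} showed that unclipped methods tolerate heavy-tailed errors that are centered and have a moment of order greater than one.
The CG correction is biased and need not have a mean.

Here we remove the boundedness assumption without clipping or restarting.
The main observation is that about $\sqrt t$ consecutive corrections near time $t$ can add only $O(\sqrt t)$ to the regret, whatever their size.
This gives a bound for arbitrary real $\gamma_t$ (Theorem \ref{thm:upper}).
We prove that it is sharp for every prescribed sequence of bounds on $|\gamma_t|$ (Theorem \ref{thm:exact}), which yields necessary and sufficient conditions for $O(\sqrt T)$ regret and for sublinear regret.
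We then apply it to the five formulae used in \cite{coba} (Theorems \ref{thm:noise} and \ref{thm:hz}).

Section \ref{sec:pre} fixes the setting.
Section \ref{sec:main} states the algorithm and the main theorems.
Section \ref{sec:app} treats the classical parameters, and Section \ref{sec:end} lists remaining questions.
The theorems are proved in the appendices.

\section{Mathematical Preliminaries}\label{sec:pre}
We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$, and maximum norms on $\mathbb{R}^N$.
Squares, square roots, and maxima of vectors are taken coordinatewise.
For a positive-definite matrix $A$, put $\|\bx\|_A^2:=\ip{\bx}{A\bx}$, and let $\Pi_{\F,A}$ be the projection onto $\F$ in this norm.

We divide time into the blocks $I_k:=\{t\in\mathbb{N}:(k-1)^2<t\le k^2\}$, so that $|I_k|=2k-1$.
For a nonnegative sequence $(r_t)$, define the truncated sum
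\begin{equation}\label{eq:psi}
\Psi_T(r):=\sum_{k=1}^{\lceil\sqrt T\rceil}\min\Bigl\{k,\sum_{t\in I_k,\ t\le T}r_t\Bigr\}.
\end{equation}
This functional is monotone and subadditive, and $\Psi_T(Cr)\le C\Psi_T(r)$ for $C\ge1$. Moreover,
\begin{equation}\label{eq:sandwich}
\frac12\sum_{t=1}^T\min\{1,r_t\}\le\Psi_T(r)\le\sum_{t=1}^T\min\{\lceil\sqrt t\rceil,r_t\}.
\end{equation}

\subsection{Convex losses and regret}
\begin{problem}\label{prob}
Let $\F\subset\mathbb{R}^N$ be a nonempty compact convex set with $\ell_\infty$-diameter at most $D_\infty>0$.
Let $f_1,f_2,\ldots$ be convex and differentiable, with $\|\nabla f_t\|_\infty\le G_\infty$ on $\F$, where $G_\infty>0$.
Choose each $\bx_t\in\F$ before seeing $f_t$ so as to keep the regret
\[
R(T):=\sum_{t=1}^T\{f_t(\bx_t)-f_t(\bx^\star)\}
\]
small, where $\bx^\star$ minimizes $\sum_{t=1}^Tf_t$ over $\F$.
\end{problem}

\subsection{Conjugate gradient update parameters}
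Let $\bg_t:=\nabla f_t(\bx_t)$ and $\by_t:=\bg_t-\bg_{t-1}$, and let $\bd_{t-1}$ be the previous direction.
The Fletcher--Reeves, Polak--Ribi\`ere--Polyak, Hestenes--Stiefel, Dai--Yuan, and Hager--Zhang parameters \cite{survey}, in the form used in \cite{coba}, are
\begin{gather*}
\gamma_t^{\rm FR}:=\frac{\|\bg_t\|^2}{\|\bg_{t-1}\|^2},\qquad
\gamma_t^{\rm PRP}:=\frac{\ip{\bg_t}{\by_t}}{\|\bg_{t-1}\|^2},\qquad
\gamma_t^{\rm HS}:=\frac{\ip{\bg_t}{\by_t}}{\ip{\bd_{t-1}}{\by_t}},\\
\gamma_t^{\rm DY}:=\frac{\|\bg_t\|^2}{\ip{\bd_{t-1}}{\by_t}},\qquad
\gamma_t^{\rm HZ}:=\gamma_t^{\rm HS}-\lambda\frac{\|\by_t\|^2\ip{\bg_t}{\bd_{t-1}}}{\ip{\bd_{t-1}}{\by_t}^2},
\end{gather*}
where $\lambda>1/4$.
We set these parameters to zero when $t=1$ or a denominator vanishes.

\section{Algorithm and convergence analysis}\label{sec:main}
Algorithm \ref{alg} is the CoBA method of \cite{coba}, with a wider range of parameters.
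Throughout, $\alpha_t:=\alpha/\sqrt t$ and $M_t:=M/t^a$, and the initial point and the schedule $(\beta_{1t})$ are deterministic.

\begin{algorithm}
\caption{CoBA}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bx_1\in\F$; $\alpha,\epsilon,M>0$; $a\ge0$; $0\le\beta_{1t}\le\beta_1<1$; $0\le\beta_2<1$
\STATE $\bd_0=\bm{m}_0=\bm{v}_0=\hat{\bm{v}}_0:=\bm{0}$
\FOR{$t=1,2,\ldots$}
\STATE compute $\bg_t$ and choose $\gamma_t\in\mathbb{R}$
\STATE $\bd_t:=\bg_t-M_t\gamma_t\bd_{t-1}$
\STATE $\bm{m}_t:=\beta_{1t}\bm{m}_{t-1}+(1-\beta_{1t})\bd_t$
\STATE $\bm{v}_t:=\beta_2\bm{v}_{t-1}+(1-\beta_2)\bg_t^2$,\quad $\hat{\bm{v}}_t:=\max\{\hat{\bm{v}}_{t-1},\bm{v}_t\}$
\STATE $\hat V_t:=\operatorname{diag}(\hat{\bm{v}}_t)$,\quad $H_t:=\hat V_t^{1/2}+\epsilon I$
\STATE $\bx_{t+1}:=\Pi_{\F,H_t}(\bx_t-\alpha_tH_t^{-1}\bm{m}_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use the same matrix in the step and in the projection, as the proof in \cite{coba} does.
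The listing in \cite{coba} omits $\epsilon$ from the projection.
The two versions coincide when $\F$ is a box, and the end of Appendix \ref{app:upper} bounds the effect of the omission on other sets.

Let $\be_t:=\bd_t-\bg_t$ be the CG correction, and let
\[
\bp_0:=\bm{0},\qquad\bp_t:=\beta_{1t}\bp_{t-1}+(1-\beta_{1t})\be_t
\]
be its contribution to the momentum. Put
\[
\kappa_t:=\frac{\beta_{1t}}{1-\beta_{1t}},\quad
B_T:=\kappa_T+\sum_{t<T}|\kappa_{t+1}-\kappa_t|,\quad
L:=N\Bigl(2G_\infty+\frac{D_\infty(G_\infty+\epsilon)}{2\alpha}\Bigr).
\]
Set $\omega:=1$ if $(\beta_{1t})$ is nonincreasing, and $\omega:=1/(1-\beta_1)$ otherwise.

\begin{theorem}\label{thm:upper}
For Problem \ref{prob}, every real sequence $(\gamma_t)$, and every $T\ge1$, Algorithm \ref{alg} satisfies
\begin{align*}
R(T)\le{}&\frac{D_\infty^2\sqrt T}{2\alpha}\sum_{i=1}^N\bigl(\sqrt{\hat v_{T,i}}+\epsilon\bigr)
+D_\infty B_T\sum_{i=1}^N\max_{t\le T}|g_{t,i}|\\
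&+\frac{\alpha\omega(1+\beta_1)}{(1-\beta_1)\sqrt{1-\beta_2}}\sum_{i=1}^N\sqrt{\sum_{t=1}^Tg_{t,i}^2}
+\frac{D_\infty L}{1-\beta_1}\Psi_T\bigl((\|\bp_t\|_1/L)_t\bigr).
\end{align*}
\end{theorem}

For comparison, \cite[Theorem 3.1]{coba} assumes that $(\gamma_t)$ is bounded, $a>1$, and $\mu:=\beta_1/\sqrt{\beta_2}<1$.
With $\bar G_\infty$ a bound on all $\|\bd_t\|$, it states that
\begin{align*}
R(T)\le{}&\frac{D_\infty^2\sqrt T}{\alpha(1-\beta_1)}\sum_{i=1}^N\sqrt{\hat v_{T,i}}
+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\frac{\beta_{1t}}{\alpha_t}\sum_{i=1}^N\sqrt{\hat v_{t,i}}\\
&+\frac{\alpha\sqrt{1+\log T}}{(1-\beta_1)^2(1-\mu)\sqrt{1-\beta_2}}\sum_{i=1}^N\sqrt{\sum_{t=1}^Td_{t,i}^2}
+D_\infty\bar G_\infty\sum_{t=1}^T\frac{|\gamma_t|}{t^a}.
\end{align*}
Theorem \ref{thm:upper} drops all three assumptions, and the CG directions now enter only through a truncated sum.
Since $\sum_t\|\bp_t\|_1\le\omega\sum_tM_t|\gamma_t|\|\bd_{t-1}\|_1$, discarding the truncation recovers the last term above up to a constant factor.
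For constant momentum, the second term is $O(1)$ instead of $O(T^{3/2})$; this part of the improvement uses the method of \cite{alacaoglu}.
The third term has no logarithm, so the case $\gamma_t=0$ also gives a data-dependent AMSGrad bound of the kind asked for after \cite[Corollary 1]{alacaoglu}.

We next show that the truncated sum is the right quantity.
Let $\Gamma=(\Gamma_t)$ be any nonnegative sequence, and define numbers $\bar e_1:=0$, $\bar p_0:=0$,
\begin{equation}\label{eq:envelope}
\bar e_t:=M_t\Gamma_t(1+\bar e_{t-1})\quad(t\ge2),\qquad
\bar p_t:=\beta_{1t}\bar p_{t-1}+(1-\beta_{1t})\bar e_t\quad(t\ge1).
\end{equation}
Let $W_\Gamma(T)$ be the supremum of $R(T)$ over all losses in Problem \ref{prob} and all parameters with $|\gamma_t|\le\Gamma_t$ for every $t$.

\begin{theorem}\label{thm:exact}
Let $\F=[0,D_\infty]^N$, and let $(\beta_{1t})$ be nonincreasing.
There are $c,C>0$, depending only on $N,D_\infty,G_\infty,\alpha,\epsilon,\beta_1,\beta_2$, such that, for all $\Gamma$, $M$, $a$, $\bx_1$, and $T$,
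\[
c\bigl(\sqrt T+\Psi_T(\bar p)\bigr)\le W_\Gamma(T)\le C\bigl(\sqrt T+\Psi_T(\bar p)\bigr).
\]
The upper bound holds on every feasible set in Problem \ref{prob}.
\end{theorem}

Thus, the constraints guarantee $O(\sqrt T)$ regret if and only if $\Psi_T(\bar p)=O(\sqrt T)$, and sublinear regret if and only if $\Psi_T(\bar p)=o(T)$.
We give three examples.

\begin{enumerate}
\item If $\Gamma_t=t^b$ with $b\ge0$, then
\[
W_\Gamma(T)=\Theta\bigl(\min\{T,\sqrt T+T^{1-a+b}\}\bigr).
\]
Indeed, $\bar p_t\ge(1-\beta_1)Mt^{b-a}$ for $t\ge2$, and $\bar p_t=O(t^{b-a})$ if $b<a$, so \eqref{eq:sandwich} applies.
In particular, for bounded parameters the exact condition for $O(\sqrt T)$ regret is $a\ge1/2$.

\item Let $a\ge1/2$, and let $\Gamma_t=e^{\sqrt t}$ at powers of two and $\Gamma_t=1$ elsewhere.
Then $\bar p_t=O\bigl(t^{-a}+\sum_{2^j\le t}\exp(2^{j/2})r^{t-2^j}\bigr)$ for some $r<1$.
The $j$th summand exceeds one on $O(1)$ blocks and contributes $O(2^{j/2})$ to \eqref{eq:psi}.
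Hence $W_\Gamma(T)=\Theta(\sqrt T)$, although $\sum_{t\le T}\Gamma_t/t^a$ grows faster than every polynomial.

\item Let $M_t\Gamma_t=2$ on the first $\lceil\log_2k\rceil$ steps of each $I_k$, and let $\Gamma_t=0$ elsewhere.
For $k\ge2$, $\bar e_t$ reaches $k$ within $I_k$.
Hence $W_\Gamma(T)=\Theta(T)$, although $\sum_{t\le T}\Gamma_t/t^a=O(\sqrt T\log T)$.
\end{enumerate}

\section{Application to the classical parameters}\label{sec:app}
Theorem \ref{thm:exact} ranges over all rules for choosing $\gamma_t$.
We now fix one of the five formulae of Section \ref{sec:pre} and assume nothing about its size.

\subsection{Noisy gradients}
We use a density condition in the spirit of smoothed analysis \cite{spielman}.
It holds when an adaptive adversary chooses convex losses and each loss is then perturbed by an independent linear term whose coefficient has a bounded density.

\begin{theorem}\label{thm:noise}
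Let $N\ge2$ and $a>1/2$, and let $(\beta_{1t})$ be nonincreasing.
Let the losses in Problem \ref{prob} be random, with $(\bg_t)$ adapted to a filtration $(\G_t)$.
Suppose that, for some constant $K$ and all $t$, the conditional law of $\bg_t$ given $\G_{t-1}$ has a density at most $K$.
Then
\[
\E R(T)\le
\begin{cases}
C\sqrt T&\text{for FR, PRP, HS, and DY},\\
C\bigl(\sqrt T+T^{5/4-a/2}\bigr)&\text{for HZ},
\end{cases}
\]
where $C$ depends only on $N,D_\infty,G_\infty,K$, and the constants of the algorithm.
\end{theorem}

\subsection{The Hager--Zhang parameter}
The additional term for HZ is attained on each problem of the following class, including strongly convex quadratics with arbitrarily small noise.

\begin{theorem}\label{thm:hz}
Let $N\ge2$ and $1/2<a\le3/2$, and let $(\beta_{1t})$ be nonincreasing.
Let $f\colon\mathbb{R}^N\to\mathbb{R}$ be convex, continuously differentiable, and nonconstant on $\F$, with $\nabla f(\bx^\circ)=\bm{0}$ for some $\bx^\circ\in\F$.
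Let $f_t(\bx):=f(\bx)+\ip{\bm{\xi}_t}{\bx}$, where the $\bm{\xi}_t$ are iid, bounded, and centered.
Suppose that their density is bounded above, and is bounded away from zero near the origin.
Then Algorithm \ref{alg} with $\gamma_t=\gamma_t^{\rm HZ}$ satisfies, from every initial point,
\[
\E R(T)=\Theta\bigl(T^{5/4-a/2}\bigr)\qquad(T\to\infty).
\]
\end{theorem}

On these problems, among $a>1/2$, HZ therefore has $O(\sqrt T)$ expected regret exactly when $a\ge3/2$.
The value $a=1+10^{-5}$ used in \cite{coba} gives the exponent $0.749995$.
This does not conflict with the experiments there, which use constant step sizes and nonconvex models.

\subsection{Failure without noise}
The density condition cannot simply be deleted.
Take $\F=[0,1]^2$, constant momentum, any $a>0$, $M<4/5$, and the DY parameter.
Use linear losses with $\bg_t=(-1,3)$ for odd $t$ and $\bg_t=(1,1)$ for even $t$, and put $\by:=(-2,2)$.
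The DY formula gives $\ip{\bd_t}{\by_t}=\ip{\bg_t}{\by_t}-M_t\|\bg_t\|^2$.
Starting from $\ip{\bd_1}{\by}=8$, we find that $\ip{\bd_t}{\by}$ equals $2M_t$ for even $t$ and $8-10M_t$ for odd $t\ge3$.
No denominator vanishes, and
\[
\bd_t=(1,1)+O(M_t)\bd_{t-1}\quad(t\text{ even}),\qquad
\bd_t=(-1,3)-\frac{5M_t}{M_{t-1}}\bd_{t-1}\quad(t\ge3\text{ odd}).
\]
The damping cancels, and the two subsequences tend to $(1,1)$ and $(-6,-2)$.
Thus $\bm{m}_t$ is bounded and $m_{t,2}+m_{t+1,2}\to-1$.
The effective step size $\eta_t$ of the second coordinate is asymptotic to a positive multiple of $t^{-1/2}$.
For large $t$, it follows that $1-x_{t+2,2}\le\max\{1-x_{t,2}-\eta_t/2,O(\eta_t)\}$, so $x_{t,2}\to1$.
The first coordinate contributes $O(\sqrt T)$ to the regret, since its gradients alternate.
Hence $R(T)/T\to2$.

\section{Conclusion and Future Work}\label{sec:end}
We bounded the regret of CoBA for arbitrary update parameters and determined its worst-case order under every sequence of bounds on them.
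For noisy gradients, this gives guarantees for all five classical formulae and identifies the damping that HZ requires.
Our lower bounds are sharp in $T$ and $\Gamma$; we have not optimized their dependence on the dimension, $\epsilon$, or the momentum.
It also remains to find conditions under which sampling from a finite data set can replace the density assumption.

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
In all appendices, we use $\kappa:=\beta_1/(1-\beta_1)$, $A_t:=H_t/\alpha_t$, and
\[
w_{t,s}:=(1-\beta_{1s})\prod_{j=s+1}^t\beta_{1j},\qquad
\bn_t:=\sum_{s=1}^tw_{t,s}\bg_s.
\]
Then $\bp_t=\sum_{s\le t}w_{t,s}\be_s$ and $\bm{m}_t=\bn_t+\bp_t$. We have
\[
0\le w_{t,s}\le\beta_1^{t-s},\qquad\sum_{s\le t}w_{t,s}\le1,\qquad\sum_{t\ge s}w_{t,s}\le\omega,
\]
where, for a nonincreasing schedule, the last bound follows from $w_{t,s}\le(1-\beta_{1s})\beta_{1s}^{t-s}$.
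The diagonal matrices $A_t$ are nondecreasing, with entries between $\epsilon\sqrt t/\alpha$ and $(G_\infty+\epsilon)\sqrt t/\alpha$.
The optimality condition for the projection gives, for all $\bx\in\F$,
\begin{equation}\label{eq:prox}
2\ip{\bm{m}_t}{\bx_{t+1}-\bx}\le\|\bx_t-\bx\|_{A_t}^2-\|\bx_{t+1}-\bx\|_{A_t}^2-\|\bx_t-\bx_{t+1}\|_{A_t}^2.
\end{equation}

We first bound the part of the momentum that comes from the gradients.

\begin{lemma}\label{lem:n}
We have
\[
\sum_{t=1}^T\|\bn_t\|_{A_t^{-1}}^2\le\frac{2\alpha\omega}{\sqrt{1-\beta_2}}\sum_{i=1}^N\sqrt{\sum_{t=1}^Tg_{t,i}^2}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality and the monotonicity of $A_t$, the left side is at most
\[
\sum_{t=1}^T\sum_{s\le t}w_{t,s}\|\bg_s\|_{A_s^{-1}}^2\le\omega\sum_{s=1}^T\|\bg_s\|_{A_s^{-1}}^2.
\]
Fix $i$ and put $S_s:=\sum_{j\le s}g_{j,i}^2$.
Since $\hat v_{s,i}\ge(1-\beta_2)g_{j,i}^2$ for all $j\le s$, we have $s\hat v_{s,i}\ge(1-\beta_2)S_s$.
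Coordinate $i$ therefore contributes at most $\alpha\omega(1-\beta_2)^{-1/2}\sum_sg_{s,i}^2/\sqrt{S_s}$, with $0/0:=0$.
As in \cite{duchi}, we conclude by summing $g_{s,i}^2/\sqrt{S_s}\le2(\sqrt{S_s}-\sqrt{S_{s-1}})$.
\end{proof}

Put $\bz_t:=\bx_t-\bx_{t+1}$ and
\[
\Delta_t:=\tfrac12\|\bx_t-\bx^\star\|_{A_t}^2-\tfrac12\|\bx_{t+1}-\bx^\star\|_{A_t}^2,\qquad
q_t:=\ip{\bn_t}{\bx_t-\bx^\star}+\kappa_t\ip{\bn_t}{\bz_t}.
\]
The next lemma is the source of the truncation.
Its first half keeps the last term of \eqref{eq:prox} and uses the diameter to avoid squaring the error, a device also used in \cite{liu}.

\begin{lemma}\label{lem:block}
For $J=I_k\cap\{1,\ldots,T\}$,
\[
\sum_{t\in J}(q_t-\Delta_t)\le\Bigl(\frac12+\kappa\Bigr)\sum_{t\in J}\|\bn_t\|_{A_t^{-1}}^2+(1+\kappa)D_\infty\min\Bigl\{Lk,\sum_{t\in J}\|\bp_t\|_1\Bigr\}.
\]
\end{lemma}
\begin{proof}
Young's inequality gives
\begin{equation}\label{eq:young}
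\ip{\bn_t}{\bz_t}\le\tfrac12\|\bn_t\|_{A_t^{-1}}^2+\tfrac12\|\bz_t\|_{A_t}^2.
\end{equation}
Together with \eqref{eq:prox} at $\bx=\bx^\star$, this yields
\[
\ip{\bn_t}{\bx_t-\bx^\star}\le\Delta_t+\tfrac12\|\bn_t\|_{A_t^{-1}}^2+D_\infty\|\bp_t\|_1.
\]
At $\bx=\bx_t$, \eqref{eq:prox} gives $\|\bz_t\|_{A_t}^2\le\ip{\bn_t}{\bz_t}+D_\infty\|\bp_t\|_1$.
Substitution in \eqref{eq:young} shows that $\ip{\bn_t}{\bz_t}\le\|\bn_t\|_{A_t^{-1}}^2+D_\infty\|\bp_t\|_1$. Hence
\[
q_t-\Delta_t\le(\tfrac12+\kappa)\|\bn_t\|_{A_t^{-1}}^2+(1+\kappa)D_\infty\|\bp_t\|_1,
\]
which proves the bound with the second entry of the minimum.

For the first entry, note that $q_t\le(1+\kappa)ND_\infty G_\infty$ and $|J|\le2k$.
With $l:=\max J\le k^2$, the monotonicity of $A_t$ gives
\[
-\sum_{t\in J}\Delta_t\le\tfrac12\|\bx_{l+1}-\bx^\star\|_{A_l}^2\le\frac{ND_\infty^2(G_\infty+\epsilon)k}{2\alpha}.
\]
Therefore $\sum_{t\in J}(q_t-\Delta_t)\le(1+\kappa)D_\infty Lk$.
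\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We apply the momentum decomposition of \cite[Lemma 1]{alacaoglu} to $\bn_t$. We have
\begin{equation}\label{eq:invert}
\bg_t=\bn_t+\kappa_t(\bn_t-\bn_{t-1}).
\end{equation}
With $Z_t:=\ip{\bn_{t-1}}{\bx_t-\bx^\star}$, this gives $\ip{\bg_t}{\bx_t-\bx^\star}=q_t+\kappa_t(Z_{t+1}-Z_t)$.
By convexity,
\[
R(T)\le\sum_{t=1}^T\Delta_t+\sum_{t=1}^T\kappa_t(Z_{t+1}-Z_t)+\sum_{t=1}^T(q_t-\Delta_t).
\]
Since the $A_t$ are diagonal and nondecreasing, the first sum is at most $\frac12D_\infty^2\operatorname{tr}A_T$.
Since $Z_1=0$ and $|Z_{t+1}|\le D_\infty\sum_i\max_{s\le T}|g_{s,i}|$, summation by parts bounds the second sum by the second term of the theorem.
Lemmas \ref{lem:block} and \ref{lem:n} bound the third sum by the two remaining terms.
\end{proof}

Suppose instead that the projection uses $\hat V_t^{1/2}$, assumed positive definite.
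Then \eqref{eq:prox} holds with $A_t=\hat V_t^{1/2}/\alpha_t$ and with $\hat V_t^{1/2}H_t^{-1}\bm{m}_t=:\bn_t+\bp_t'$ in place of $\bm{m}_t$.
Since $(1-\beta_2)n_{t,i}^2\le\hat v_{t,i}$, we have $|p'_{t,i}|\le|p_{t,i}|+\epsilon/\sqrt{1-\beta_2}$.
The proof above did not use the recursion for $\bp_t$.
Thus Theorem \ref{thm:upper} holds for that version with the additional term $ND_\infty\epsilon T/((1-\beta_1)\sqrt{1-\beta_2})$.

\section{Proof of Theorem \ref{thm:exact}}
For the lower bound, we construct random linear losses that depend only on the first coordinate.
We write that coordinate of each vector as a scalar and put $D:=D_\infty$.
The gradients will have nonnegative mean but will usually be negative, as in the counterexamples for Adam and sign descent in \cite{reddi,karimireddy}.

Let $q:=10^{-3}$ and $\eta:=\alpha/\epsilon$.
Choose $0<\rho\le\min\{G_\infty,\epsilon\}$ with $4\eta(\kappa+2)\rho\le D/32$, and put
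\[
\sigma:=q\rho,\qquad\Lambda:=\frac{8D}{\eta\sigma}.
\]
Then choose $0<\theta\le\sigma/2$ with $4\eta(\Lambda+4)\theta\le D/32$.
None of these numbers depends on $\Gamma$, $M$, $a$, or $T$.
For $t\in I_k$, define
\[
\delta_t:=\theta\min\Bigl\{1,\frac1k\sum_{j\in I_k}\bar p_j\Bigr\}.
\]
The sum of $\delta_t$ over $I_k$ lies between one and two times $\theta\min\{k,\sum_{j\in I_k}\bar p_j\}$.
At most two blocks meet $[s,t]$ without being contained in $[s+1,t]$, and their indices are at most $2\sqrt t$. Hence
\begin{equation}\label{eq:delta}
\sum_{j=s}^t\delta_j\le2\theta\Bigl(\sum_{j=s+1}^t\bar p_j+4\sqrt t\Bigr),\qquad
\sum_{t=1}^T\delta_t\ge\theta\bigl(\Psi_T(\bar p)-2\sqrt T\bigr).
\end{equation}

Let the gradients be independent, with
\[
g_t=\begin{cases}\rho&\text{with probability }q,\\
-(\sigma-\delta_t)/(1-q)&\text{with probability }1-q.\end{cases}
\]
Then $\E g_t=\delta_t$, $\sigma/2\le|g_t|\le\rho$, and $\E|g_t|\le2\sigma$.
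Take $\gamma_1:=0$ and $\gamma_t:=-\Gamma_t\operatorname{sgn}(g_tg_{t-1})$ for $t\ge2$.

\begin{lemma}\label{lem:skew}
There are random variables $p_t^+\ge0$ such that
\[
p_t\le p_t^+,\qquad p_t\le2p_t^+-\tfrac12\sigma\bar p_t,\qquad\E p_t^+\le2q\sigma\bar p_t.
\]
\end{lemma}
\begin{proof}
Induction gives $e_t=\operatorname{sgn}(g_t)Y_t$, where $Y_1=0$ and $Y_t=M_t\Gamma_t(|g_{t-1}|+Y_{t-1})$.
Thus $Y_t$ is independent of $g_t$.
Comparison with \eqref{eq:envelope} gives $Y_t\ge\sigma\bar e_t/2$ and $\E Y_t\le2\sigma\bar e_t$.
Put $p_t^+:=\sum_{s\le t}w_{t,s}Y_s\mathbf{1}\{g_s>0\}$.
The claims follow from $p_t=2p_t^+-\sum_sw_{t,s}Y_s$ and $\bar p_t=\sum_sw_{t,s}\bar e_s$.
\end{proof}

Call $t$ \emph{active} if $\sum_{t/2<j\le t}\bar p_j\ge\Lambda\sqrt t$.
This is a deterministic property.

\begin{lemma}\label{lem:active}
If $t$ is active, then $\E x_{t+1}\ge D/4$.
\end{lemma}
\begin{proof}
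Let $s\in(t/2,t]$ be the largest index such that $S:=\sum_{j=s}^t\bar p_j\ge\Lambda\sqrt t$.
Then $\sum_{j=s+1}^t\bar p_j<\Lambda\sqrt t$.
The effective step sizes $\eta_j:=\alpha_j/(\sqrt{\hat v_j}+\epsilon)$ are nonincreasing.
Since $\rho\le\epsilon$, they lie in $[\eta/(2\sqrt t),2\eta/\sqrt t]$ for $s\le j\le t$.

The distance $h_j:=D-x_j$ satisfies the Lindley-type inequality $h_{j+1}\le\max\{0,h_j+\eta_jm_j\}$.
Iterating it from $h_s\le D$ gives
\[
h_{t+1}\le\max\Bigl\{D+\sum_{j=s}^t\eta_jm_j,\ \max_{s<r\le t+1}\sum_{j=r}^t\eta_jm_j\Bigr\}\le\max\{U_1,U_2\}+U_3,
\]
where
\[
U_1:=D+\sum_{j=s}^t\eta_jp_j,\qquad
U_2:=\frac{2\eta}{\sqrt t}\sum_{j=s+1}^tp_j^+,\qquad
U_3:=\max_{s\le r\le t}\Bigl|\sum_{j=r}^t\eta_jn_j\Bigr|.
\]

By Lemma \ref{lem:skew} and Markov's inequality, $\sum_{j=s}^tp_j^+\le\sigma S/32$ with probability at least $1-64q$.
On this event,
\[
U_1\le D+\frac{\eta}{\sqrt t}\Bigl(4\sum_{j=s}^tp_j^+-\frac{\sigma S}{4}\Bigr)\le D-\frac{\eta\sigma\Lambda}{8}=0.
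\]
Also $\E U_2\le4\eta q\sigma\Lambda=32qD$, so $\Prob(U_2>D/4)\le128q$.

Since $(\kappa_j)$ is nonincreasing and $|n_j|\le\rho$, Abel's inequality and \eqref{eq:invert} give $|\sum_{j=r}^l(g_j-n_j)|\le2\kappa\rho$.
A second use of Abel's inequality, with the weights $\eta_j$, gives
\[
U_3\le\frac{2\eta}{\sqrt t}\Bigl(2\kappa\rho+2\max_{l\le t}\Bigl|\sum_{j=1}^l(g_j-\delta_j)\Bigr|+\sum_{j=s}^t\delta_j\Bigr).
\]
By Doob's $L^2$ inequality, the maximum has expectation at most $2\rho\sqrt t$.
Using \eqref{eq:delta}, we obtain
\[
\E U_3\le4\eta\bigl((\kappa+2)\rho+(\Lambda+4)\theta\bigr)\le D/16.
\]
Thus $\Prob(U_3>D/4)\le1/4$.
Since $192q+1/4<1/2$, we have $x_{t+1}\ge D/2$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
For any admissible run, induction gives $\|\be_t\|_\infty\le G_\infty\bar e_t$, and hence $\|\bp_t\|_1\le NG_\infty\bar p_t$.
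Since $B_T=\kappa_1\le\kappa$, Theorem \ref{thm:upper} gives the upper bound.

For the lower bound, compare the constructed run with the point $\bm{0}$.
Since $g_t$ is independent of $x_t\ge0$, Lemma \ref{lem:active} gives
\[
W_\Gamma(T)\ge\sum_{t=1}^T\delta_t\E x_t\ge\frac D4\sum_{t<T,\ t\text{ active}}\delta_{t+1}.
\]
If $[2^i,2^{i+1})$ contains an inactive index, let $l$ be the largest one.
All inactive indices in that range lie in $(l/2,l]$.
By \eqref{eq:delta}, the sum of $\delta_{t+1}$ over them is at most $\theta+2\theta(\Lambda+4)\sqrt l$.
Summing over $2^i\le T$ shows that the inactive indices account for $O(\sqrt T)$ in total.
The second inequality in \eqref{eq:delta} now gives
\[
W_\Gamma(T)\ge\frac{D\theta}{4}\Psi_T(\bar p)-C'\sqrt T.
\]
On the other hand, take $\gamma_t=0$ and independent gradients uniform on $\{\pm G_\infty\}$.
The expected regret is then $\frac D2\E|\sum_{t\le T}g_t|$, so Khintchine's inequality gives $W_\Gamma(T)\ge c'\sqrt T$.
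Adding $c'/(2C')$ times the first lower bound to the second finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:noise}}
From now on, $c$ and $C$ are positive constants that do not depend on time and may change between occurrences.

\begin{lemma}\label{lem:tail}
Under the assumptions of Theorem \ref{thm:noise}, for all $t\ge1$ and $r>0$,
\begin{align*}
\Prob(\|\be_t\|>r)&\le CM_t/r&&\text{for FR, PRP, HS, and DY},\\
\Prob(\|\be_t\|>r\mid\G_{t-1})&\le C\sqrt{M_t/r}&&\text{for HZ}.
\end{align*}
\end{lemma}
\begin{proof}
Consider HS, DY, and HZ.
If $\bd_{t-1}=\bm{0}$, then $\be_t=\bm{0}$.
Otherwise, put $\bu:=\bd_{t-1}/\|\bd_{t-1}\|$ and $\zeta:=\ip{\bu}{\by_t}$.
The vectors $\bu$ and $\bg_{t-1}$ are $\G_{t-1}$-measurable, and a slab of width $2h$ meets $[-G_\infty,G_\infty]^N$ in volume at most $Ch$.
Hence $\Prob(|\zeta|\le h\mid\G_{t-1})\le Ch$.
The length of $\bd_{t-1}$ cancels in $\gamma_t\bd_{t-1}$, so $\|\be_t\|\le CM_t/|\zeta|$ for HS and DY.
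For HZ,
\begin{equation}\label{eq:hz}
\be_t=M_t\frac{\lambda\|\by_t\|^2\ip{\bg_t}{\bu}-\zeta\ip{\bg_t}{\by_t}}{\zeta^2}\,\bu,
\end{equation}
so $\|\be_t\|\le CM_t/\zeta^2$.
This proves these three cases.

For FR and PRP, the gradients are almost surely nonzero and $|\gamma_t|\le C\|\bg_t\|/\|\bg_{t-1}\|^2$.
With $X_t:=\|\bd_t\|/\|\bg_t\|^2$ and $X_0:=0$, we get
\[
\|\be_t\|\le CM_t\|\bg_t\|X_{t-1},\qquad X_t\le\frac{1+CM_tX_{t-1}}{\|\bg_t\|}.
\]
Since $N\ge2$, the function $1/\|\cdot\|$ is locally integrable, so $\E[\|\bg_t\|^{-1}\mid\G_{t-1}]\le C$.
Thus $\E X_t\le C+CM_t\E X_{t-1}$.
As $M_t\to0$, the sequence $(\E X_t)$ is bounded.
Hence $\E\|\be_t\|\le CM_t$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Let $\nu:=1/2$ for HZ, and let $\nu:=1/(a+1/2)<1$ for the other formulae.
Since $\min\{1,x\}\le x^\nu$, Lemma \ref{lem:tail} gives $\Prob(\|\be_s\|>r)\le C(M_s/r)^\nu$ in every case.
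Integrating this tail and using the subadditivity of $\min\{r,\cdot\}$, we obtain
\begin{equation}\label{eq:moment}
\E\min\{r,\|\bp_t\|\}\le Cr^{1-\nu}\sum_{s=1}^t(\beta_1^{t-s}M_s)^\nu\le Cr^{1-\nu}t^{-a\nu}.
\end{equation}
The last step uses $t/s\le1+t-s$.
Theorem \ref{thm:upper} and \eqref{eq:sandwich} now give
\[
\E R(T)\le C\sqrt T+C\sum_{t=1}^Tt^{1/2-\nu(a+1/2)}.
\]
The exponent in the sum is $1/4-a/2$ for HZ and $-1/2$ otherwise.
\end{proof}

\section{Proof of Theorem \ref{thm:hz}}
We show that one small denominator sends the iterate to a suboptimal region for order $\sqrt T$ steps.
Arguments based on rare large jumps are familiar for heavy-tailed gradient noise \cite{wang}.
Here the noise is bounded, and the HZ formula creates the jumps.

Normalize $f(\bx^\circ)=0$, and let $\G_t$ be generated by $\bm{\xi}_1,\ldots,\bm{\xi}_t$.
The assumptions of Theorem \ref{thm:noise} hold.
Choose $\rho>0$ such that the noise density is at least $K_0>0$ on the ball of radius $4\rho$ about the origin.
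Fix $\bz\in\F$ with $f(\bz)>0$, and put $\bu^\circ:=-\nabla f(\bz)/\|\nabla f(\bz)\|$.

Every zero of $f$ is a global minimizer.
By compactness, there is $0<\delta<f(\bz)$ such that $\|\nabla f\|\le\rho$ on $\F\cap\{f\le2\delta\}$.
Consequently, when $f(\bx_t)\le2\delta$, the conditional density of $\bg_t$ is at least $K_0$ on the ball of radius $3\rho$.
Since $f(\bx)\ge f(\bz)-\|\nabla f(\bz)\|\ip{\bu^\circ}{\bx-\bz}$ and $\F$ is bounded, there is $\tau\in(0,1/4)$ such that
\begin{equation}\label{eq:bad}
\bx\in\F,\quad\|\bu-\bu^\circ\|\le\tau,\quad\ip{\bu}{\bx-\bz}\le\tau\quad\Longrightarrow\quad f(\bx)>\delta.
\end{equation}
For $\theta\in(0,1)$, put $\ell:=\lfloor\theta\sqrt T\rfloor$ and $r:=\theta T^{-a/2-1/4}$.
Define the $\G_{s-2}$-measurable event
\[
Q_s:=\{f(\bx_{s-1})\le\delta,\ \|\bp_{s-2}\|\le1\}.
\]

\begin{lemma}\label{lem:jump}
For a sufficiently small fixed $\theta$ and all sufficiently large $T$, there are events $E_s$, $T/4\le s\le T/2$, such that
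\begin{enumerate}
\item[(i)] $\Prob(E_s)\ge cr\,\Prob(Q_s)$;
\item[(ii)] on $E_s$, we have $f(\bx_j)>\delta$ for $s<j\le s+\ell$;
\item[(iii)] $E_s\cap E_{s'}=\emptyset$ when $0<s'-s\le\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, $c$ and $C$ do not depend on $\theta$, although the required size of $T$ may.
For $T/8\le j\le T$, the entries of $A_j$ on the diagonal lie between $c\sqrt T$ and $C\sqrt T$.
We define $E_s$ by imposing three successive conditions on $Q_s$.

First, require
\[
\|\bg_{s-1}-\rho\bu^\circ\|\le\rho\tau/4,\qquad\|\be_{s-1}\|\le\rho\tau/4.
\]
On $Q_s$, the first inequality has conditional probability bounded away from zero.
By Lemma \ref{lem:tail}, the second fails with conditional probability $O(T^{-a/2})$.
Thus both hold with conditional probability at least $c$.
In that case, $\bu:=\bd_{s-1}/\|\bd_{s-1}\|$ satisfies
\[
\|\bu-\bu^\circ\|\le\tau,\qquad\ip{\bu}{\bg_{s-1}}\ge\|\bd_{s-1}\|-\|\be_{s-1}\|\ge3\rho/4.
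\]
Moreover, $\|\bp_{s-1}\|$ and $\|\bm{m}_{s-1}\|$ are at most $C$.
Hence $\|\bx_s-\bx_{s-1}\|\le C/\sqrt T$ and $f(\bx_s)\le2\delta$.

Second, write $\by_s=\zeta\bu+\by^\perp$ with $\by^\perp$ orthogonal to $\bu$, and require
\[
0<|\zeta|\le r,\qquad\rho/2\le\|\by^\perp\|\le\rho.
\]
The corresponding values of $\bg_s$ lie in the ball of radius $3\rho$.
Since $N\ge2$, this condition has conditional probability at least $cr$.
The numerator in \eqref{eq:hz} is then at least $\lambda\rho^3/8-Cr\ge c$. Therefore
\begin{equation}\label{eq:jump}
\be_s=\chi\bu\quad\text{with}\quad\chi\ge cM_s/r^2\ge c\theta^{-2}\sqrt T.
\end{equation}

Third, require $\sum_{j=s+1}^{s+\ell}\|\be_j\|\le\theta\sqrt T$.
By Lemma \ref{lem:tail}, the conditional probability of failure is at most
\[
\frac1{\theta\sqrt T}\sum_{j=s+1}^{s+\ell}\E\bigl[\min\{\theta\sqrt T,\|\be_j\|\}\bigm|\G_s\bigr]\le CT^{1/4-a/2},
\]
which is at most $1/2$ for large $T$ because $a>1/2$.
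This proves (i).
For small $\theta$, the third condition for $s$ is incompatible with \eqref{eq:jump} for any $s'\in(s,s+\ell]$, which proves (iii).

For (ii), work on $E_s$ and write $\bm{m}_j=w_{j,s}\chi\bu+\bm{m}_j'$ for $s\le j\le s+\ell$.
The bounds on $\bn_j$, $\bp_{s-1}$, and the later corrections give
\[
\sum_{j=s}^{s+\ell}\|\bm{m}_j'\|\le C\theta\sqrt T.
\]
Let $\bx_{j+1}':=\Pi_{\F,A_j}(\bx_j-w_{j,s}\chi A_j^{-1}\bu)$.
Nonexpansiveness of the projection gives $\|\bx_{j+1}-\bx_{j+1}'\|\le C\|\bm{m}_j'\|/\sqrt T$.
Apply \eqref{eq:prox} to these auxiliary steps.
For $j=s$, take $\bx=\bz$ and use $w_{s,s}\ge1-\beta_1$ and \eqref{eq:jump} to get
\[
\ip{\bu}{\bx_{s+1}'-\bz}\le C\sqrt T/\chi\le C\theta^2.
\]
For $j>s$, take $\bx=\bx_j$ to get $\ip{\bu}{\bx_{j+1}'-\bx_j}\le0$; if $w_{j,s}=0$, this holds because $\bx_{j+1}'=\bx_j$.
Summing gives $\ip{\bu}{\bx_j-\bz}\le C\theta$ for $s<j\le s+\ell$.
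For $C\theta\le\tau$, (ii) follows from \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hz}]
Since $a\le3/2$, Theorem \ref{thm:noise} gives the upper bound.
For the lower bound, let $J:=\sum_{t=1}^T\Prob(f(\bx_t)>\delta)$.
By \eqref{eq:moment}, $\Prob(\|\bp_{s-2}\|>1)=O(T^{-a/2})$ for $T/4\le s\le T/2$.
Hence $\sum_s\Prob(Q_s)\ge T/5-J$ for large $T$.
By Lemma \ref{lem:jump}, the events $E_s$ that occur give disjoint intervals of $\ell$ iterates with $f>\delta$. Thus
\[
J\ge\ell\sum_s\Prob(E_s)\ge c\ell r\,(T/5-J).
\]
Since $\ell r=\Theta(T^{1/4-a/2})$ tends to zero, we obtain $J\ge cT^{5/4-a/2}$.
Finally, $\bm{\xi}_t$ is centered and independent of $\bx_t$, so
\[
\E R(T)\ge\sum_{t=1}^T\E\bigl[f_t(\bx_t)-f_t(\bx^\circ)\bigr]=\sum_{t=1}^T\E f(\bx_t)\ge\delta J.\qedhere
\]
\end{proof}

\end{document}
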